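# Bits for Tokens: When Attention Can Replace Finite State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded attention prefix oracle (BAPO) model of transformers, a prefix informs a suffix through a short message and a few attended tokens. For a regular language, the message can simply name an automaton state. We ask how much of this message attention can replace, and at what price. For BAPOs with layers of score-based attention, we prove that every regular language has three computable thresholds. As the message shrinks past them, the number of tokens that must be attended to goes from constant, to polylogarithmic, to between two fractional powers of the input length, to linear. All four regimes occur. For the basic BAPO, which has one layer of binary attention, no computable description exists: it is undecidable whether one prefix bit can be paired with six attended tokens or requires linearly many.

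## 1 Introduction

A causal language model that tracks a state has two options. It can carry the state forward, or it can reconstruct the state later by looking back at the input. The BAPO model of Schnabel et al. [1] measures the two separately, charging $a$ bits for the first and $b$ attended tokens for the second. Their Theorem 2 recognizes any language with a $|Q|$-state automaton using $a=\lceil\log_2|Q|\rceil$ and no attention. They observe that a model of fixed bandwidth might still fail on infinitely many regular languages, since $|Q|$ can be large.

Whether this happens depends on how many bits attention saves. Checking the $t$-th letter from the end takes $2^t$ states, yet needs no prefix bits once attention is available. For counting modulo $m$, looking back seems useless. We therefore ask: *given a regular language and fewer prefix bits than its automaton needs, how much attention makes up the difference?*

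**Theoretical contributions.** We first consider the multi-layer score-BAPO of [1, Appendix C]. From an automaton we compute integers $\kappa_3\le\kappa_2\le\kappa_1\le|Q|$, and we show that the position of $2^a$ among them places the required attention in one of four regimes (Theorem 1). In particular, the least prefix bandwidth compatible with constant attention is exactly $\lceil\log_2\kappa_1\rceil$. The lower bounds also hold for the basic BAPO. We give languages that need $\Theta(\log n)$ and $\Theta(\sqrt n)$ tokens, and we show that for group word problems, saving even one bit takes linear attention (Theorem 2). Finally, we prove that in the basic model, the least prefix bandwidth compatible with constant attention is uncomputable (Theorem 3).

**Implications.** Every regular language is BAPO-easy, but under a fixed prefix budget these languages differ greatly, and counting states does not tell them apart. Theorem 1 supplies the quantities that do. Its proof also classifies how many chain-of-thought steps a one-layer hard-attention decoder needs to distinguish two regular languages (Corollary 1).

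## 2 Trading prefix bits for attention

Fix a finite alphabet $\Sigma$ and a language $L\subseteq\Sigma^*$. A *token* is a letter–position pair $(\sigma,i)$, and a word $x$ *has* this token if $x_i=\sigma$.

**Informal Definition 1.** The input is cut in two. The prefix sends $a$ bits. The suffix retrieves prefix tokens in several layers, each guided by the one before, and then answers. We count the distinct tokens retrieved.

**Definition 1** (the multi-layer score-BAPO of [1]). A *deep BAPO* with parameters $(a,b,d)$ consists of functions $f,g_1,\dots,g_d,h$. Consider a prefix $x$ of length $k$ and a nonempty suffix $y$, and let $G_0=\emptyset$. Layer $j$ gives each token of $x$ a score in $[0,1]$, computed by $g_j$ from that token, $y$, $k$ and $G_{j-1}$. The set $G_j$ consists of the $b$ tokens with highest positive score, or all tokens with positive score if there are fewer. We require $f(x)\in\{0,1\}^a$ and
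$$h(f(x),G_d,y,k)=1[xy\in L]$$
for every split and every way of breaking ties. A *basic* $(a,b)$-BAPO has $d=1$ and scores in $\{0,1\}$.

**Definition 2.** The *attention cost* of a deep BAPO is the largest value of $|G_1\cup\dots\cup G_d|$. Let $\tau_a(L,n)$ be the least attention cost of a deep BAPO with prefix bandwidth $a$ that recognizes $L$ on inputs of length at most $n$.

**Assumptions.** We fix $L$ and $a$, and let $b$ and $d$ depend on $n$. Hidden constants may depend on $L$. The attention cost is at most $bd$, so each lower bound on $\tau_a$ bounds $bd$, and hence bounds $b$ in the basic model. Attention may depend on positions arbitrarily. We do not assume that $L$ has a *neutral letter*, that is, one whose insertion or deletion never affects membership.

## 3 The bandwidth of regular languages

Table 1 summarizes the classification. Appendix A defines the thresholds and the example languages, and Appendix B contains full proofs.

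*Table 1: The attention cost $\tau_a(L,n)$ of a regular language.*

| Prefix budget | Lower bound | Upper bound | Example |
|---|---|---|---|
| $\kappa_1\le 2^a$ | | $O(1)$ | LAST$_t$, $a=0$ |
| $\kappa_2\le 2^a<\kappa_1$ | $\Omega(\log n)$ | $(\log n)^{O(1)}$ | BOUNDARY, $a=1$ |
| $\kappa_3\le 2^a<\kappa_2$ | $n^{\Omega(1)}$ | $n^{1-\Omega(1)}$ | SEGMENTS, $a=3$ |
| $2^a<\kappa_3$ | $\Omega(n)$ | $n$ | word problem of $S_5$, $a\le6$ |

### 3.1 Four regimes

**Theorem 1.** *From a deterministic finite automaton (DFA) for $L$ with state set $Q$, one can compute integers $1\le\kappa_3\le\kappa_2\le\kappa_1\le|Q|$ such that, for every $a$, the function $\tau_a(L,n)$ satisfies the bounds of Table 1. If $2^a\ge\kappa_1$, a single deep BAPO with constant $b$ and $d$ works for all lengths.*

*Proof sketch.* Attention narrows the prefix down to a set of candidate states, and the message must select among them. We compute which candidate sets are unavoidable.

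Attention can hop from a given position to the next occurrence of a chosen letter. The skipped stretch lacks that letter and is handled recursively. After enough hops, we find a stretch that uses every letter and whose set $E$ of possible effects satisfies $EE=E$. We call $E$ an *anchor*.

An adversary can hide an arbitrary word between two anchors, because any letter that attention requests can be supplied inside a copy of an anchor. The room needed to survive $D$ requests depends on the anchors:

1. For two arbitrary anchors, attention may search for the boundary between them, and length $2^{O(D)}$ suffices.
2. For two equal anchors, there is no boundary, and polynomial length suffices.
3. For two equal anchors that hide nothing themselves, length $O(D)$ suffices.

These three rules define $\kappa_1,\kappa_2,\kappa_3$. Matching algorithms show that nothing else can be hidden. Without a neutral letter, we must also track positions modulo a period that may grow during the recursion. Lemma 1 shows that it grows only finitely often. ∎

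The same proof applies to the *rank* of Ehrenfeucht and Haussler [4], as extended to general alphabets in [5]. Barceló et al. [5] show that the rank of a function equals the least number of chain-of-thought steps in which a one-layer, one-head hard-attention decoder computes it.

**Corollary 1.** *Let $K_0,K_1$ be disjoint regular languages. Let $\rho(n)$ be the maximum, over $k\le n$, of the least rank of a function on $\Sigma^k$ that is $0$ on $K_0$ and $1$ on $K_1$. Then $\rho$ satisfies the bounds in one row of Table 1, and the row is computable.*

### 3.2 Every regime occurs

**Theorem 2.**

1. *If $L$ has a neutral letter and every letter permutes the states $Q$ of its minimal DFA, then $\kappa_3=|Q|$.*
2. *DYCK$_t$, which has $t+2$ states, has $\kappa_3\ge t+1$.*
3. *LAST$_t$, which has $2^t$ states, has $\kappa_1=1$.*
4. *$\tau_1(\text{BOUNDARY},n)=\Theta(\log n)$.*
5. *$\tau_3(\text{SEGMENTS},n)=\Theta(\sqrt n)$.*

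Part 1 shows that the prefix bandwidth in [1, Theorem 2] is optimal for these languages, even with $o(n)$ attended tokens. Part 2 shows that every fixed bandwidth already fails on infinitely many star-free languages.

### 3.3 One layer of binary attention

One might expect the simpler model to have a simpler answer. However, a single layer cannot follow up on what it finds, so different suffixes may be forced to see different parts of the prefix. One message must then be consistent with all of these views.

**Theorem 3.** *From a two-counter machine $\mathcal M$, one can compute a DFA for a language $L$ with the following properties.*

1. *If $\mathcal M$ does not halt, a basic $(1,6)$-BAPO recognizes $L$.*
2. *If $\mathcal M$ halts, every basic $(1,b)$-BAPO recognizing $L$ on inputs of length $n$ has $b=\Omega(n)$.*

*Hence the least $a$ for which a regular language has a basic $(a,O(1))$-BAPO is uncomputable.*

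*Proof sketch.* A prefix holds three machine configurations, and each suffix is forced to attend to only two. The meaning of the prefix bit must therefore agree between consecutive steps of a run. We add a step from the halting configuration back to the start, and we arrange that this step reverses the meaning of the bit. A consistent meaning exists exactly when this step closes no cycle. ∎

## 4 Related work

Schnabel et al. [1] introduced both models studied here, as well as the masking technique used in Theorem 3. Tomlinson et al. [2] prove BAPO bounds on chain-of-thought length. Altabaa et al. [3] compare BAPOs with other theories, counting all regular languages as easy. To our knowledge, the trade-off within the regular languages has not been studied. It resembles the trade-off between redundancy and probes in systematic data structures [17].

We analyze attention through the yes/no trees that Barceló et al. [5] use for rank, and our adversary plays a version of the Prover–Delayer game [6]. Bounded rank corresponds to programs over monoids in the variety **DA** [7], whose regular languages were characterized by Grosshans et al. [8]. In our terms, that result treats $a=0$ at constant cost. Theorem 1 covers every $a$ and all four regimes. Amarilli et al. [13] study membership under a regular promise using ordinary position queries. Our queries are stronger, since finding the next occurrence of a letter has unit cost.

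Our unavoidable candidate sets are analogues of pointlike sets [12]. The first anchor rule, and the idea of hopping until an idempotent appears, come from separation and covering algorithms for two-variable logic [9, 10]. Modular predicates in such problems are studied in [11]. We add arbitrary dependence on positions, quantitative lower bounds, and the second and third rules with their algorithms.

Regular languages are also known to fall into a few classes under communication [14], quantum query [15] and circuit [16] complexity. Theorem 3 is related in spirit to undecidable coloring problems for automatic graphs [18].

## 5 Discussion

**The role of the message.** In the two intermediate examples, part of the message certifies a global property of the prefix. Given that property, attention can use binary search or inspect one short segment. A few bits can thus change which retrieval strategy is correct.

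**Limitations.** Theorem 1 does not determine the exponents within the two middle regimes, and our procedure for computing the thresholds is inefficient. We leave open whether the optimum is computable for a single layer of score-based attention. We ran no experiments. The results concern the BAPO abstraction, whose predictions need not match trained transformers [3].

## 6 Conclusions

With layers of score-based attention, three computable thresholds govern how much attention a regular language needs under any prefix budget. With one layer of binary attention, even the choice between constant and linear attention is undecidable.

## A Full definitions

### A.1 Languages

Let $t\ge1$. The *parity* of a word is its number of $1$s modulo 2.

- LAST$_t$ consists of the binary words whose $t$-th letter from the end is $1$.
- DYCK$_t$ consists of the balanced words of depth at most $t$ over one pair of parentheses and a neutral letter $0$.
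- BOUNDARY is the union of $\{00,11\}^*\,u\,\{01,10\}^*\,u$ over $u\in\{01,10\}$.
- SEGMENTS consists of the words $u_1\#\cdots u_m\#v$ with $u_i,v\in\{0,1\}^*$, where $m$ is even and all the $u_i$ have the same parity.

### A.2 The thresholds

Let $\eta:\Sigma^*\to M$ be the morphism onto the transition monoid of the DFA, and call $\eta(x)$ the *value* of $x$. Subsets of $M$ form a finite monoid under elementwise multiplication. Put $e=(2^{|M|})!$, so that $A^e$ is idempotent for every $A\subseteq M$.

Two prefixes are in the same *class* if no nonempty suffix distinguishes them with respect to $L$. The value of a prefix determines its class. The *width* of $T\subseteq M$ is the number of classes it represents. Width is at most $|Q|$, and multiplying on the right by a single element cannot increase it.

A *box* is a set of words $B_1\times\dots\times B_p$ with $\emptyset\ne B_i\subseteq\Sigma$. Its tokens are those of its words. For a token $\pi$ of $B$, let $B[\pi]$ be the box of words in $B$ that have $\pi$, and let $B-\pi$ be the remaining words. Concatenations of boxes are boxes. A word in $C^N$ consists of $N$ *blocks* from $C$.

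For a box $C$ of positive length, put $S(C)=\eta(C)^e$ and $Z(C)=\eta(C^*)$. Call $C$ *steady* if $\eta(C)^{e+1}=\eta(C)^e$. In that case
$$\eta(C^N)=S(C)\ \text{ for all }N\ge e,\qquad S(C)Z(C)S(C)=S(C).\tag{1}$$
Let $\widehat C=C$ if $C$ is steady, and $\widehat C=C^e$ otherwise. Then $\widehat C$ is steady and $S(\widehat C)=S(C)$. The *children* of a steady box $C$ are the boxes $\widehat{C-\pi}$, for the tokens $\pi$ of $C$ with $C-\pi\neq\emptyset$.

**Lemma 1.** *The tree of descendants of a steady box is finite.*

*Proof.* Let $S=S(C)$ and $A=\eta(C-\pi)$. The corresponding child $C'$ has $S(C')=A^e\subseteq S$. Suppose that $A^e=S$. Since $SA^j\subseteq S\eta(C)^j=S$ for all $j$,
$$S=SA^e=(SA^{e-1})A\subseteq SA\subseteq S.$$
Thus $A^{e+1}=A^e$, so $C'=C-\pi$, which has fewer tokens than $C$. In every case, the pair $(|S(C)|,\text{ number of tokens})$ decreases lexicographically from parent to child. König's lemma finishes the proof. ∎

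**Definition 3.** For a steady box $C$ and $r\in\{1,2,3\}$, we define families of subsets of $M$ recursively.

- $\mathcal G_r(C)$ is the monoid generated by the sets $\{\eta(u)\}$ for $u\in C$, together with the members of $\mathcal F_r(C')$ for all children $C'$.
- A set $E$ *passes through* $s\in Z(C)$ if $E=X\{s\}Y$ for some $X,Y\in\mathcal G_r(C)$. When $r=3$, we require $X$ and $Y$ to be one-element subsets of $Z(C)$.
- An *$r$-anchor* is a set $E=EE$ that passes through an element of $S(C)$ and, for every token $\pi$ of $C$, through an element of $\eta(C[\pi])$.
- $\mathcal F_r(C)$ is the monoid generated by $\mathcal G_r(C)$ and the sets $E\,Z(C)\,F$, where $E$ and $F$ are $r$-anchors. When $r\ge2$, we require $E=F$.

Finally, $\kappa_r$ is the largest width of a member of $\mathcal F_r(\widehat\Sigma)$.

These families are computable by Lemma 1. Induction gives $\mathcal F_3\subseteq\mathcal F_2\subseteq\mathcal F_1$, so $\kappa_3\le\kappa_2\le\kappa_1$.

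## B Proofs

### B.1 Attention as search

A *search* is a deterministic procedure that adaptively asks questions of the form "does $x$ have the token $\pi$?". Its *cost* is the largest number of yes answers it receives. Reading one position costs 1, and so does finding the first token of a list that $x$ has. The least cost of computing a function is its rank [5].

**Lemma 2.**

1. *Fix a deep BAPO of attention cost $t$, a suffix, a prefix length, and an order for breaking ties. Some search of cost at most $t$ determines $G_d$.*
2. *Suppose each prefix length $k$ has a search of cost at most $D$, where $D\ge1$. There are attention functions with $b=d=D$ and attention cost at most $2D$ such that $G_D$ and $k$ determine the search's transcript.*

*Proof.* (1) In each layer, go through the possible tokens of positive score in decreasing order, stopping once $b$ tokens of $x$ have been met. Never repeat a question. Each yes then names a new attended token.

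(2) If $k<D$, attend to everything. Otherwise, we ensure that $G_j$ contains the tokens of the first $j$ yes answers, or of all yes answers if there are fewer. The transcript up to that point is recovered by answering yes exactly to members of $G_j$.

Layer $j+1$ lists the questions that would follow if all further answers were no. It reserves $D-1$ positions, namely those of the yes answers so far, padded with the smallest other positions. Tokens at reserved positions get score 1. The other listed tokens get decreasing scores in $(0,1)$, and the rest get 0. Then $G_{j+1}$ contains the next yes, if there is one. Padding uses only the first $D-1$ positions, and each layer adds at most one other token. ∎

### B.2 Upper bounds

A search *evaluates* a factor of its input to $T\subseteq M$ if it establishes that the factor's value lies in $T$.

**Proposition 1.** *Let $C$ be steady. Some search evaluates each $x\in C^N$ to a member of $\mathcal F_r(C)$. Its cost is $O(1)$ for $r=1$, $(\log N)^{O(1)}$ for $r=2$, and $O(N^{1-\varepsilon})$ for some $\varepsilon>0$ for $r=3$.*

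*Proof.* We use induction on the tree of Lemma 1. Let $R(N)\ge1$ be a nondecreasing bound of the stated form that holds for all children. Write $\mathcal G,\mathcal F,Z$ for $\mathcal G_r(C),\mathcal F_r(C),Z(C)$. Let $x[p,q]$ consist of blocks $p+1,\dots,q$.

**Rounds.** A round moves to the right within a given interval. It first reads $e$ blocks. Then, for each token $\pi$ of $C$ in turn, it finds and reads the next block that has $\pi$.

The skipped blocks lie in $C-\pi$, and we evaluate them with the child's search. If the child is $(C-\pi)^e$, we first read the fewer than $e$ leftover blocks. We handle the skipped blocks in the same way if the interval ends before $\pi$ is found.

A round costs $O(R(N))$ and evaluates the factor it covers to a member of $\mathcal G$. For $r\le2$, the set given by a completed round passes through all the elements required of an anchor.

**Sweeps.** By Ramsey's theorem, there is a constant $J$ such that any sequence of $J$ subsets of $M$ has a nonempty consecutive run with idempotent product. A sweep of an interval will have one of two outcomes:

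- It *runs out*, having evaluated the whole interval to a member of $\mathcal G$.
- It *finds* an $r$-anchor $E$ on a factor $x[p,q]$ with $p<q$. This means that $x[p,q]$ is evaluated to $E$, and the part of the interval before $p$ to a member of $\mathcal G$.

For $r\le2$, a sweep attempts $J$ rounds and, if it completes them, selects a run with idempotent product. Its cost is $O(R(N))$.

For $r=3$, cut the interval into chunks of $\lceil\sqrt N\rceil$ blocks, the last possibly shorter. Attempt $J$ rounds within each chunk, from left to right. A chunk that ends too early is evaluated to a member of $\mathcal G$. At the first chunk where $J$ rounds are completed, read the whole chunk. The exact value of each round is now known, so a run whose value is idempotent gives a one-element 3-anchor. If $R(N)=O(N^{1-\varepsilon})$ with $\varepsilon\le1$, this sweep costs $O(N^{1-\varepsilon/2})$.

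**The case $r=1$.** Sweep $x$ from the left. If this finds $E$ on $x[p,q]$, sweep $x[q,N]$ from the right by the mirrored procedure. If either sweep runs out, $x$ is evaluated to a member of $\mathcal G$. Otherwise the second sweep finds an anchor $F$, and $\eta(x)\in X\,EZF\,Y$ for known $X,Y\in\mathcal G$.

**The cases $r=2,3$.** We maintain a boundary $lo$ and a set $U$ of anchors, initially $0$ and $\emptyset$, with two invariants:

- The factor $x[0,lo]$ is evaluated to a member of $\mathcal F$.
- For each $E\in U$, some $x[0,c_E]$ with $c_E\le lo$ is evaluated to $X_EE$, where $X_E\in\mathcal F$.

A *phase* begins by setting $hi=goal=N$. Throughout the phase, $x[hi,goal]$ is evaluated to a member of $\mathcal G$. While $lo<hi$, put $mid=\lfloor(lo+hi)/2\rfloor$ and sweep $x[mid,hi]$.

1. If the sweep runs out, set $hi=mid$.
2. If it finds $E\notin U$ on $x[p,q]$, set $goal=q$ and $hi=mid$.
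3. If it finds $E\in U$ on $x[p,q]$, then $c_E\le p$, so $\eta(x[0,q])\in X_E\,EZE\in\mathcal F$. Set $lo=q$.

Each step preserves the invariants and at least halves $hi-lo$. When $lo=hi$, the factor $x[0,goal]$ is evaluated to a member of $\mathcal F$. If step 2 never occurred in this phase, then $goal=N$ and we are done. Otherwise this member has the form $XE$, where $X\in\mathcal F$ and $E\notin U$ comes from the last use of step 2. Add $E$ to $U$, set $X_E=X$ and $c_E=lo=goal$, and begin a new phase.

There are at most $2^{|M|}+1$ phases, and hence $O(\log N)$ sweeps. This gives both remaining bounds. ∎

### B.3 Lower bounds

**Definition 4.** A set $T\subseteq M$ is *$0$-hidden* in a box $B$ if $T\subseteq\eta(B)$. It is *$(D+1)$-hidden* in $B$ if there is a box $H\subseteq B$, called a *witness*, such that $T$ is $D$-hidden in $H$ and in $H[\pi]$ for every token $\pi$ of $H$.

Being hidden is preserved when $B$ grows or $D$ decreases. The set $\{\eta(u)\}$ is $D$-hidden in $\{u\}$ for every $D$.

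**Lemma 3.**

1. *If $T_i$ is $D$-hidden in $B_i$ for $i=1,2$, then $T_1T_2$ is $D$-hidden in $B_1B_2$.*
2. *Suppose $T$ is $D$-hidden in $B$ and a search has cost at most $D$ on $B$. Then some set of words in $B$ has a common transcript and takes every value in $T$.*

*Proof.* Both parts are immediate for $D=0$, and we use induction. For (1), concatenate the two witnesses.

For (2), let $H$ be a witness, and follow the search while answering no. If it never asks about a token of $H$, all words in $H$ share a transcript, and $T\subseteq\eta(H)$. Otherwise let $\pi$ be the first such token. All words in $H[\pi]$ give the same answers up to and including a yes to $\pi$. The rest of the search costs at most $D-1$ on $H[\pi]$, where $T$ is $(D-1)$-hidden. ∎

**Proposition 2.** *Let $C$ be steady and $T\in\mathcal F_r(C)$. For every $D\ge1$, the set $T$ is $D$-hidden in some $C^N$, where $N$ is $2^{O(D)}$ for $r=1$, polynomially bounded in $D$ for $r=2$, and $O(D)$ for $r=3$.*

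*Proof.* We again use induction on the tree. The claim holds for singletons $\{\eta(u)\}$ and for sets inherited from children, and Lemma 3(1) preserves it under products. So it holds for $\mathcal G_r(C)$. It remains to treat $EZF$, where $Z=Z(C)$ and $E,F$ are $r$-anchors. Write $S=S(C)$ and fix $D$.

**Placing an anchor anywhere.** There is an $\ell\ge e$ with the following property.

> $(*)$ For all $i,j\ge\ell$ and every token $\pi$ of $C$, both $E$ and $F$ are $D$-hidden in $C^i$ and in $C^i\,C[\pi]\,C^j$.

For the first assertion, write $E=X\{s\}Y$ with $s\in S$. By (1), $s$ is the value of a word with any prescribed number of blocks that is at least $e$. For the second, write $E=E\cdot X'\{\eta(u)\}Y'\cdot E$ with $u\in C[\pi]$, and apply the first assertion to the outer factors. The same holds for $F$.

Thus $\ell$ is at most a constant plus the total length needed to hide the finitely many factors $X,Y,X',Y'$. It is $2^{O(D)}$ for $r=1$ and polynomial for $r=2$. For $r=3$ these factors are fixed singletons, so $\ell=O(1)$. By $(*)$ and (1), we have $E,F\subseteq S$ and hence $EZF\subseteq S$.

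**A box that absorbs one request.** Let $\mathcal W_E$ be the set of all witnesses that $E$ is $D$-hidden in some $C^t$ with $\ell\le t\le3\ell$. Define $\mathcal W_F$ likewise. For $m\ge8\ell$, define a box $H_m\subseteq C^m$ as follows.

- Its first $\ell$ blocks have exactly the tokens that members of $\mathcal W_E$ have in their first $\ell$ blocks.
- Its last $\ell$ blocks have exactly the tokens that members of $\mathcal W_F$, aligned to the right, have in their last $\ell$ blocks.
- All its other blocks equal $C$.

*Claim.* For each token $\pi$ of $H_m$, the box $H_m[\pi]$ contains a box $A\,C^{m'}A'$ such that $m'\ge m/8$, $E$ is $(D-1)$-hidden in $A$, and $F$ is $(D-1)$-hidden in $A'$.

By symmetry, assume that $\pi$ lies in block $i+1$ with $i<m/2$. Let $\pi'$ be the corresponding token of $C$. By $(*)$, we can choose $W\in\mathcal W_E$ and $A'\in\mathcal W_F$ with $\ell$ blocks each. We choose $A$ in one of three ways.

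- If $i<\ell$, some $W'\in\mathcal W_E$ has the token $\pi$. Take $A=W'[\pi]$.
- If $\ell\le i<2\ell$, let $A$ be a witness that $E$ is $D$-hidden in $C^iC[\pi']C^\ell$. It belongs to $\mathcal W_E$.
- If $i\ge2\ell$, take $A=W\,C^{i-\ell}C[\pi']C^\ell$, in which $EE=E$ is $D$-hidden.

In each case, every word of $A$ has $\pi$, and the first $\ell$ blocks of $A$ fit inside those of $H_m$. Also, $A$ has between $\ell$ and $m/2+2\ell$ blocks. This leaves $m'\ge m/2-3\ell\ge m/8$ unrestricted blocks between $A$ and $A'$, proving the claim.

**The case $r=1$.** We show by induction on $j\le D$ that $EZF$ is $j$-hidden in $C^m$ whenever $m\ge8^j\ell$. For $j=0$, this holds because $EZF\subseteq S$. For $j\ge1$, the box $H_m$ is a witness, by the claim, Lemma 3(1), and the identity $E(EZF)F=EZF$. So we can take $N=8^D\ell$.

**The cases $r=2,3$.** Here $E=F$. Let $H=H_{8\ell}$, so that $m'\ge\ell$ in the claim. Then $\eta(H)\supseteq ESE\supseteq EZE$. By $(*)$, the set $E=EEE$ is also $(D-1)$-hidden in every $H[\pi]$, and hence in $H$.

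We prove the following by induction on $j\le D$: the set $EZE$ is $j$-hidden in any concatenation, in any order, of $j+1$ copies of $H$ and any number of other boxes in which $E$ is $j$-hidden.

For $j=0$, this follows from $EE=E$. For $j\ge1$, replace each of the other boxes by its witness. We check that the resulting box is a witness. Fixing a token in a copy of $H$ leaves $j$ intact copies, and $E$ is $(j-1)$-hidden in every remaining factor. If a token is fixed elsewhere, or none is fixed, count one copy of $H$ among the other boxes. In each case the inductive hypothesis applies.

Thus $EZE$ is $D$-hidden in $H^{D+1}$, and we can take
$$N=8\ell(D+1).\tag{2}$$
This gives the stated bounds. ∎

### B.4 The classification

*Proof of Theorem 1.* Suppose that $2^a\ge\kappa_r$. Write the prefix as $x'x''$, with $x'\in\widehat\Sigma^N$ and $|x''|<e$. Apply Proposition 1 to $x'$ and read $x''$. This evaluates the prefix to a set of width at most $\kappa_r$. The prefix oracle runs the same search and sends the index of the true class among the classes of that set. By Lemma 2(2), the suffix oracle recovers the set, and hence the class and the answer. For $r=1$, the construction is independent of $n$. The upper bound in the last row of Table 1 comes from attending to everything.

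Now suppose that $2^a<\kappa_r$. Choose $T\in\mathcal F_r(\widehat\Sigma)$ of width greater than $2^a$. Fix a finite set $Y$ of nonempty suffixes that distinguishes all classes. By Proposition 2, $T$ is $D$-hidden in $\Sigma^k$ for some $k\le n-\max_{y\in Y}|y|$, where $D$ is $\Omega(\log n)$, $n^{\Omega(1)}$ or $\Omega(n)$ for $r=1,2,3$ respectively.

Consider a deep BAPO of attention cost at most $D/|Y|$. Run the searches of Lemma 2(1) for all $y\in Y$, at total cost at most $D$. By Lemma 3(2), prefixes from more than $2^a$ classes share a transcript. Two of them, from different classes, also share a message. They receive the same answer on every suffix in $Y$, so the BAPO errs. Hence $\tau_a(L,n)>D/|Y|$. ∎

*Proof of Corollary 1.* Propositions 1 and 2 hold for any morphism onto a finite monoid, so take $\eta$ to recognize both languages. Ask whether some set $T\{\eta(v)\}$, with $T\in\mathcal F_r(\widehat\Sigma)$ and $v\in\Sigma^*$, meets both $\eta(K_0)$ and $\eta(K_1)$. This is decidable. If none does, the search in the preceding proof distinguishes the languages within the bound of Proposition 1. If one does, Proposition 2 and Lemma 3 give the lower bound for $r$. ∎

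### B.5 Examples

*Proof of Theorem 2.* We work with minimal DFAs and use two observations. First, an alphabet containing a neutral letter is steady, because the powers of its image increase. Second, if $C$ is steady and every token of $C$ occurs in some block of $w\in C^*$, then $\{\eta(w^e)\}$ is an $r$-anchor for every $r$.

(1) Here $M$ is a group, so $\{1_M\}$ is a 3-anchor and $M\in\mathcal F_3(\Sigma)$. Because of the neutral letter, the classes are exactly the states.

(2) Let $w$ be the word $(\,)\,0$, and let $z_i$ consist of $i$ opening parentheses. The words $w^ez_iw^e$ for $0\le i\le t$ reach the depths $0,\dots,t-1$ and the dead state. So $\{\eta(w^e)\}M\{\eta(w^e)\}$ has width at least $t+1$.

(3) Attend to the last $t$ positions of the prefix, and apply Theorem 1 with $a=0$.

(4) Split the prefix into pairs. The message states whether its complete pairs form a word in $\{00,11\}^*\{01,10\}^*$. If they do not, reject. If they do, binary search locates the first unequal pair, if there is one. This pair, its location, and the last three letters determine the class. The cost is $O(\log n)$.

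For the lower bound, note that the language has words of every even length at least 4 and none of odd length. So $\widehat\Sigma=\Sigma^e$, with $e$ even. The words $w=0^e1^e$ and $v=(01)^{e/2}(10)^{e/2}$ both give anchors. Consider $w^ezv^e$ for
$$z=(01)^{e/2},\qquad z=(10)^{e/2},\qquad z=(01)^{e/2}0^e.$$
Of the suffixes $01$ and $10$, the first word accepts only $01$, the second only $10$, and the third neither. Hence $\kappa_1\ge3$.

(5) A prefix containing $\#$ either is dead or is described by three bits: the common parity $c$ of its completed segments, the parity $c'$ of its last segment, and its number of $\#$s modulo 2. These nine classes are distinct. Indeed, for the appropriate $j\in\{1,2\}$, the suffix $1^{c\oplus c'}\#(1^c\#)^j$ is accepted from the given triple and from no other.

On a prefix of length $k$, search for the first $\lceil\sqrt k\rceil+1$ occurrences of $\#$. If there are fewer, their number is known. Otherwise some completed segment has length at most $\sqrt k$, and reading it gives $c$ unless the prefix is dead. Either way at most five classes remain, so three bits suffice at cost $O(\sqrt n)$.

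For the lower bound, the child $\{0,1\}$ has anchor $\{1_M\}$, so $P=\eta(\{0,1\}^*)$ lies in $\mathcal G_3(\Sigma)$. Since $P=P\{\eta(0)\}=P\{\eta(1)\}$ and $S(\Sigma)=M$, the set $E=(P\{\eta(\#)\}P)^e$ is a 2-anchor. The factors certifying this all lie in $\mathcal G_3(\Sigma)$, so $(*)$ holds with $\ell=O(D)$. By (2), $EME$ is $D$-hidden at length $O(D^2)$. This set contains the value of every word with at least $2e$ occurrences of $\#$, so its width is $9>2^3$. The argument for Theorem 1 gives cost $\Omega(\sqrt n)$. ∎

### B.6 Undecidability

*Proof of Theorem 3.* It is undecidable whether a deterministic two-counter machine halts when started with zero counters [19]. Each step changes at most one counter, by at most one. We may assume that $\mathcal M$ never re-enters its initial state, does not halt within two steps, and empties its counters before entering its halting state $q_{\rm halt}$.

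Let $u_{\rm init}$ and $u_{\rm halt}$ be the initial and halting configurations with zero counters. Write $u\to u'$ if this is a step of $\mathcal M$ or if $(u,u')=(u_{\rm halt},u_{\rm init})$.

**The language.** Colors $j\in\{0,1,2\}$ are taken modulo 3. The alphabet consists of $0$, $1$, an origin $\star$, query letters $?_j$ and $!_j$, and a *mark* $(j,q)$ for each color $j$ and machine state $q$. Let $V_j$ consist of $\star$ and the marks of colors $j$ and $j+1$. Let $\nu_j(w)$ count the letters of $w$ that lie in $V_j$, and let $\mathrm{par}(w)$ be the parity of $w$.

Suppose $w$ has exactly one $\star$, at position $z$, and put $p_j=z-1-j$ for $j\in\{0,1,2\}$. Color $j$ *encodes* the configuration $(q,c,c')$ if $w$ has exactly two marks of color $j$, both equal to $(j,q)$, at positions
$$p_j-3c\qquad\text{and}\qquad p_j-3(c+c'+1).$$
Call $j$ *valid* in $w$ if $w$ has exactly one $\star$ and colors $j,j+1$ encode configurations $u_j\to u_{j+1}$. For valid $j$, put $t_j(w)=1$ if $u_j=u_{\rm init}$ and position $p_{j-1}$ holds $(j-1,q_{\rm halt})$. Otherwise put $t_j(w)=0$.

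Words of $L$ end in a query letter. For an arbitrary word $w$:

- If $j$ is valid, then $w\,?_j\in L$ iff $\mathrm{par}(w)\oplus t_j(w)=1$.
- If $j$ is not valid, then $w\,?_j\in L$ iff $\nu_j(w)\ge1$.
- $w\,!_j\in L$ iff $\nu_j(w)\le1$ and $\mathrm{par}(w)=1$.

Corresponding marks of consecutive configurations are at distance at most 5, and zero tests concern distances at most 3. Validity therefore depends only on bounded counts, bounded distances, order, and residues modulo 3. So a DFA for $L$ can be computed.

We will use the following fact.
$$\text{If }j-1\text{ and }j\text{ are both valid, then }t_{j-1}=0\text{ and }t_j=1[u_j=u_{\rm init}].\tag{3}$$
Indeed, $u_j=u_{\rm init}$ forces $u_{j-1}=u_{\rm halt}$, which has a mark at $p_{j-1}$. And since $j-2\equiv j+1$, having $t_{j-1}=1$ would mean that $\mathcal M$ halts in two steps.

**If $\mathcal M$ does not halt.** Let $\chi(u)=1$ if the run of $\mathcal M$ from $u$ reaches $u_{\rm halt}$, and $\chi(u)=0$ otherwise. Whenever $u\to u'$, we have $\chi(u)\oplus\chi(u')=1[u'=u_{\rm init}]$. (To keep the oracles computable, one may count only runs whose counters stay at most the prefix length.)

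Any two colors are consecutive. So by (3), the bit $t_j(x)\oplus\chi(u_j)$ is the same for all $j$ that are valid in a prefix $x$. Call it $\varphi(x)$, and put $\varphi(x)=0$ if no color is valid. The prefix oracle sends $\mathrm{par}(x)\oplus\varphi(x)$.

Inputs that do not end in a query letter are rejected. On input $w\,?_j$ or $w\,!_j$, attend to the letters in $V_j$. If the suffix contains exactly one $\star$, also attend to the position $p_{j-1}$ that it determines.

If six tokens arrive, then $\nu_j(w)\ge6$, which settles the answer. Otherwise the suffix oracle knows all letters of $w$ in $V_j$ and their positions. This settles the answer except in three cases, and in each of them the suffix oracle can add the parity of the suffix itself.

- The query is $!_j$ and $\nu_j(w)\le1$. Any valid color would force $\nu_j\ge3$, so the message is $\mathrm{par}(x)$.
- The query is $?_j$, $j$ is valid in $w$, and $\star$ is in the suffix. The message is again $\mathrm{par}(x)$. Position $p_{j-1}$ is visible and gives $t_j(w)$.
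- The query is $?_j$, $j$ is valid in $w$, and $\star$ is in the prefix. Then $j$ is valid in $x$, with the same $u_j$ and $t_j$. Adding $\chi(u_j)$ to the message gives $\mathrm{par}(x)\oplus t_j(w)$.

This is a basic $(1,6)$-BAPO for $L$.

**If $\mathcal M$ halts.** Let $v_0=u_{\rm init}\to v_1\to\dots\to v_{\lambda-1}\to v_0$ be the resulting cycle, indexed modulo $\lambda$. Choose a constant $W\ge2$ so that a window of $W$ positions, with $\star$ next to last, can hold any $v_i$ in any color.

Suppose that a basic $(1,b)$-BAPO is correct at length $n$, and that $k=n-1\ge(3b+1)W$. We derive a contradiction using one-letter suffixes. Call a position $i$ *exposed* for $y\in\{?_j,!_j\}$ if, under suffix $y$, attention selects $(\sigma,i)$ for some $\sigma\notin V_j$.

*Fewer than $b$ positions are exposed for $?_j$.* Otherwise, fill $b$ of them with selected letters outside $V_j$. If at least $b$ of the remaining positions are exposed for $!_j$, fill $b$ of those in the same way, and let $i$ be any unfilled position. If not, let $i$ be an unfilled position that is not exposed for $!_j$. Choose one more unfilled position $i'$.

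Form four prefixes by putting $0$ or $1$ at $i$, putting $0$ or $\star$ at $i'$, and putting $0$ in all other unfilled positions. Two prefixes that differ at $i'$ admit a common attended set under $?_j$ and have different answers. Two that differ only at $i$ admit a common attended set under $!_j$ and have different answers. So four distinct messages are needed, which is impossible.

It follows that some window of $W$ positions contains no position exposed for any $?_j$. For $i\ge0$ and $\beta\in\{0,1\}$, define a prefix $x_{i,\beta}$ as follows. The window ends in $\star\beta$, colors $i-1,i,i+1$ encode $v_{i-1},v_i,v_{i+1}$, and every other position holds $0$.

The four prefixes $x_{i,0},x_{i,1},x_{i+1,0},x_{i+1,1}$ differ only in letters outside $V_i$ within the window. They therefore admit a common attended set under $?_i$. By (3), the correct answer is $\beta\oplus1[\lambda\mid i]$ on $x_{i,\beta}$ and $\beta$ on $x_{i+1,\beta}$. Both answers occur, so for this attended set, $h$ is a bijection from messages to answers. Consequently
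$$f(x_{i+1,0})=f(x_{i,0})\oplus1[\lambda\mid i].$$
Summing over $i=0,\dots,3\lambda-1$ gives $f(x_{3\lambda,0})=f(x_{0,0})\oplus1$. But $x_{3\lambda,0}=x_{0,0}$, a contradiction. Hence $(3b+1)W>n-1$, so $b=\Omega(n)$. ∎
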